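\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}

\begin{document}

\title{Federated Learning without an Error Floor by Tracking Gradient Subspaces with Optimally Few Basis Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uplink traffic limits the scale of federated learning. The GradESTC method of Zheng et al.\ reduces it by sending each gradient as coefficients in a client-specific basis and replacing a few basis vectors per round. Its convergence theorem leaves an error floor and does not bound the number of replacements. We resolve both issues with a modified compressor. Suppose that gradients of norm $\rho$ lie within distance $\nu$ of an unknown moving $k$-dimensional subspace, which acquires $S$ new directions during training. Our basis holds $O(k)$ vectors and attains mean squared fitting error $O(\nu^2)$. It needs $O(S\log(1+\rho/\nu))$ uploaded vectors in total, whatever the dimension and the number of rounds, and we prove a matching lower bound. Combined with sampling of the fitting error, it gives convergence to stationarity at rate $O(1/\sqrt{NT})$ for $N$ clients, $T$ steps and a fixed number of local steps. The average uplink stays within a constant factor of the budget of GradESTC, and is optimal up to logarithms among unbiased compressors of the same variance. For accuracies $\varepsilon\le\nu$ and sufficiently many local samples, predictive coding reduces the cost of the fitting error by a further factor $\nu/\varepsilon$, with no restriction on $S$.
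\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) trains a shared model from updates that clients compute on private data~\cite{fedavg}. Each update is as large as the model, so the uplink is often the bottleneck. Correlations within and between gradients offer a way to shrink it.

Zheng, Zhang, Deng, Min and Cui~\cite{estc} exploit both kinds of correlation in GradESTC. A client reshapes its update into an $l\times m$ matrix and projects it onto $k$ basis vectors. It uploads the $km$ coefficients, together with $l$ numbers for each replaced vector. Let $\rho^2$ bound the second moment of the gradients, and let $\nu^2=(1-\delta^2)\rho^2$ bound the part outside a rank-$k$ subspace, where $\delta$ measures the correlation. For $N$ clients, $T$ steps, $I$ local steps per round and step size $\eta$, their Theorem~2 bounds the mean squared gradient norm by
\begin{align}\label{eq:old}
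\frac{4\Delta}{\eta T}+\frac{4\eta\sigma^2}{N}+16L^2\eta^2I^2\rho^2+\frac{4(1+L\eta)}{N}\big(\nu^2+(N-1)\tau\big).
\end{align}
Here $\Delta$ is the initial gap, $L$ the smoothness constant, $\sigma^2$ the gradient variance, and $\tau\in[0,\nu^2]$ the correlation between the errors of different clients.

This leaves two questions. First, the last term of~\eqref{eq:old} does not vanish as training continues. Error feedback removes such floors, but its guarantees use the worst-case contraction of the compressor and gain nothing from a small $\nu$. Second,~\eqref{eq:old} is derived for the exact leading singular subspace of the previous update. Transmitting that subspace generally takes $k$ new vectors in every round, so the saving from temporal correlation is not quantified.

We address both questions. Temporal correlation is measured by the \emph{turnover} $S$, the number of new directions that a good sequence of subspaces acquires over $R$ rounds. The algorithm does not know this sequence. The value $S=kR$ is always valid, and a fixed subspace has $S=k$. Our contributions are the following.

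\begin{itemize}
\item We give a deterministic rule for basis maintenance that competes with every sequence of subspaces, even one chosen in hindsight (Theorem~\ref{thm:basis}). For mean squared fitting error $C\nu^2$, it uploads $O(S\log(\rho/\nu)/\log C)$ vectors. Its worst-case count is optimal up to an absolute constant (Theorem~\ref{thm:lower}(a)).

\item We remove the floor and the parameter $\tau$ from~\eqref{eq:old} (Theorem~\ref{thm:main} and Corollary~\ref{cor:fedavg}). Convergence needs no correlation assumption. Correlation determines only the uplink cost, which no unbiased compressor of equal variance can improve by more than logarithmic factors (Theorem~\ref{thm:lower}(b)).

\item We bound the uplink needed to reach $\Ex\|\nabla f\|^2\le\varepsilon^2$ (Corollary~\ref{cor:eps}). In two regimes, described in Section~\ref{sec:analysis}, the bound is polynomially smaller than all earlier bounds known to us (Table~\ref{tab:compare}). One of these regimes places no restriction on $S$.
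\end{itemize}

\begin{table}[ht]
\centering
\caption{Uplink per Client for Accuracy $\varepsilon\le\nu$, Divided by $R\asymp L\Delta/\varepsilon^2$}
\label{tab:compare}
\begin{tabular}{ll}
\toprule
Method & Order of the bound\\
\midrule
GradESTC~\cite{estc} & none below the floor in~\eqref{eq:old}\\
Error feedback~\cite{efm,neolithic,scafcom} & $lm$\\
MARINA, DASHA~\cite{marina,dasha} & $lm/\sqrt N$\\
Variance-reduced client sampling~\cite{patel} & $lm\,\rho/(N\varepsilon)$\\
Fresh SVD with an unbiased residual~\cite{induced} & $km+lk+lm\,\nu^2/(N\varepsilon^2)$\\
Corollary~\ref{cor:eps} & $km+l\min\{k,\ k\Lambda\varepsilon/\nu,\ S\Lambda/R\}+lm\,\nu/(N\varepsilon)$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize Here $\Lambda=\log(1+\rho^2/\varepsilon^2)$. Earlier methods are specialized to our setting, without start-up costs.\\ All rows assume exact gradients or sufficiently many local samples.}
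\end{table}

\section{Related Work}

\paragraph{Quantization and Sparsification}
Error feedback~\cite{stich} makes $\alpha$-contractive compressors converge. The resulting bounds require order $L\Delta/(\alpha\varepsilon^2)$ rounds or more~\cite{efm,neolithic,scafcom}. Contraction must hold for corrected gradients or gradient differences, so a condition on raw gradients does not permit $\alpha=\delta^2$. Unbiased compression of differences~\cite{marina,dasha} and variance-reduced client sampling~\cite{patel} benefit from a large $N$.

We borrow two devices from this literature. Adding an unbiased estimate of the residual to a biased compressor is the induced compressor of Horv\'ath and Richt\'arik~\cite{induced}. Our predictive recursion has the form of STORM~\cite{storm} and is close to DASHA~\cite{dasha}. Our bit lower bound uses a standard trade-off between variance and information; compare~\cite{uncertainty}.

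\paragraph{Correlations in Gradients}
Gur-Ari et al.~\cite{gurari} observed that gradients concentrate in a small, persistent subspace. Azam et al.~\cite{lbgm} reuse an earlier gradient until the projection error exceeds a threshold. Descours et al.~\cite{projfl} project onto past descent directions. Edin et al.~\cite{edin} classify such schemes and propose adaptive ones. We know of no analysis in this line that bounds the uploaded directions in terms of the best sequence of subspaces.

\paragraph{Low-Rank Approximation}
GreedyLore~\cite{greedylore}, PowerSGD+~\cite{powersgd} and FedSLoP~\cite{fedslop} obtain convergence guarantees with periodically refreshed or random subspaces. Appending a residual eigenvector once it crosses a threshold comes from online PCA~\cite{opca}. Bhaskara et al.~\cite{bhaskara} obtain relative error with $k$ times polylogarithmically many vectors. These two works compare with one fixed subspace. Woodruff and Zhou~\cite{wz} approximate every prefix of a stream and bound the Frobenius movement of the projector. That measure does not bound the uplink, since a tiny rotation can change every basis vector. Dynamic regret bounds such as~\cite{ori} permit a drifting comparator, but update the basis at every step.

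Our forgetting step is a multiplicative analogue of Frequent Directions~\cite{fd}. Its analysis combines resource augmentation from caching~\cite{st,young} with the log-determinant potential used for rare switching in linear bandits~\cite{aps}. Geometrically growing phases, which we use in a lower bound, also appear in~\cite{wz}.

\section{Our Approach}

Each client runs a compressor, and the server holds a copy of that client's basis. As in the analysis of~\cite{estc}, we regard a gradient as one $l\times m$ matrix. We write $\|\cdot\|$ for the Frobenius norm and $[Z]_s$ for a rank-$s$ truncated singular value decomposition (SVD). The positive part of a symmetric matrix $X$ is $X_+$, and logarithms are natural.

\subsection{Compression by Basis Vectors and Sampled Rows}

\paragraph{Gradient Preprocessing}
In round $r=1,\dots,R$, client $i$ starts from $x_i^{r,0}=x^r$. It takes $I$ steps $x_i^{r,j+1}=x_i^{r,j}-\eta g_i^{r,j}$ with stochastic gradients $g_i^{r,j}$, and forms $G_i^r=\frac1I\sum_{j<I}g_i^{r,j}$. For a parameter $a\in[1/R,1]$, it compresses
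\begin{align}\label{eq:Z}
Z_i^1=\sqrt a\,G_i^1,\qquad Z_i^r=G_i^r-(1-a)G_i^{r-1}\quad(r\ge2).
\end{align}

\paragraph{Compression}
Algorithm~\ref{alg:comp} updates an orthonormal basis $M$ and computes the coefficients $A=M^\top Z$. It also samples rows of the fitting error $E=Z-MA$, at a rate that keeps the variance at most $V>0$.

\begin{algorithm}[ht]
\caption{Client compressor}
\label{alg:comp}
\textbf{Input}: $Z\in\mathbb R^{l\times m}$\\
\textbf{Parameters}: an integer $s\ge1$ and $\lambda,\theta,V>0$\\
\textbf{State}: a basis $M$, initially empty, and a sketch $B\succeq0$, initially $0$
\begin{algorithmic}[1]
\STATE $Y=\lambda^{-1/2}[Z]_s$, \ $B^+=B+YY^\top$, \ $\Pi=\Id-MM^\top$.
\STATE Append to $M$ orthonormal eigenvectors of $\Pi B^+\Pi$ for all eigenvalues above $\theta$.
\STATE If $M$ has more than $6s$ columns, reset it to an orthonormal basis of the range of $B^+$.
\STATE Let $\mu$ be the $2s$-th largest eigenvalue of $\Id+B^+$, or $1$ if $l<2s$. Set $B=\big(\mu^{-1}(\Id+B^+)-\Id\big)_+$.
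\STATE $A=M^\top Z$, \ $E=Z-MA$, \ $p=\|E\|^2/(\|E\|^2+V)$.
\STATE Put each row index into $\mathbb J$ independently with probability $p$.
\STATE \textbf{return} the new columns of $M$, a reset flag, $A$, $p$, and $(j,E_{j,:})$ for $j\in\mathbb J$.
\end{algorithmic}
\end{algorithm}

\paragraph{Decompression}
The server updates its copy of $M$ and forms $\hat Z=MA+\sum_{j\in\mathbb J}p^{-1}\mathbf e_jE_{j,:}$, where $\mathbf e_j$ is the $j$-th unit vector. If $E\ne0$, the variance is $(1/p-1)\|E\|^2=V$. Hence, conditionally on everything before the sampling,
\begin{align}\label{eq:unbiased}
\Ex\hat Z=Z,\qquad \Ex\|\hat Z-Z\|^2\le V.
\end{align}
The server then computes
\begin{align}\label{eq:server}
u^1=\frac1{\sqrt a\,N}\sum_i\hat Z_i^1,\qquad u^r=(1-a)u^{r-1}+\frac1N\sum_i\hat Z_i^r\quad(r\ge2),\qquad x^{r+1}=x^r-\gamma u^r.
\end{align}
For $a=1$ and $\gamma=\eta I$, this is FedAvg with compressed updates.

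\subsection{Maintaining the Basis Vectors}

\paragraph{Insertion}
GradESTC ranks directions by their energy in the current update. We accumulate energy across rounds in the private sketch $B$. A direction is uploaded only after it has gathered enough energy outside the basis.

\paragraph{Forgetting}
Line~4 keeps $\rk B<2s$. It \emph{divides} the spectrum of $\Id+B^+$, so it can erase an obsolete direction at a charge logarithmic in that direction's energy. Line~3 removes obsolete vectors from $M$.

\subsection{Compression Level and Time Complexity}

Let $K$ be the total number of basis vectors that a client uploads. Over $R$ rounds, the client sends
\begin{align}\label{eq:count}
\mathbb C\le R\,(6sm+O(1))+lK+(m+1)\sum_r|\mathbb J^r|
\end{align}
numbers. Since $\rk B^+<3s$, the state can be stored in factored form with $O(sl)$ numbers. A round takes one truncated SVD and $O(slm+s^2l)$ further operations. For $a<1$, the client also stores its previous update.

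\section{Convergence Analysis}\label{sec:analysis}

We minimize $f=\frac1N\sum_if_i$, which may be non-convex. Let $\Delta=f(x^1)-\inf f<\infty$ and $T=RI$.

\paragraph{Notation and Assumptions}
Let $Q=(Q^1,\dots,Q^R)$ be orthogonal projectors on $\mathbb R^l$ with ranges $\mathcal Q^r$, and put $\mathcal Q^0=\{0\}$. Their turnover is
\[
S(Q)=\sum_{r=1}^R\big(\dim(\mathcal Q^r+\mathcal Q^{r-1})-\dim\mathcal Q^{r-1}\big).
\]
We write $\bar k=\min\{k,m\}$ and $\bar s=\min\{s,m\}$. Given the past, the stochastic gradients at each step are unbiased and independent across clients.

\noindent\textbf{Assumption 1.} (Smoothness) \textit{Every $\nabla f_i$ is $L$-Lipschitz.}

\noindent\textbf{Assumption 2.} (Variance) \textit{$\Ex\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.}

\noindent\textbf{Assumption 3.} (Second Moment) \textit{$\Ex\|g_i(x)\|^2\le\rho^2$ for all $i$ and $x$.}

\noindent\textbf{Assumption 4.} (Correlation) \textit{For some $\nu>0$, there are projectors $Q_i^r$ of rank at most $k$, determined before the gradients of round $r$ are drawn, with $\Ex\|(\Id-Q_i^r)g_i^{r,j}\|^2\le\nu^2$ for all $i,r,j$.}

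Fix $S\ge1$ with $\Ex S(Q_i)\le S$ for all $i$. This is no restriction, as $S=kR$ is allowed. Put $\bar\sigma=\min\{\sigma,\nu\}$.

Assumptions 1--3 are those of~\cite{estc}. Assumption~4 is the form in which correlation enters Theorem~2 of~\cite{estc}. There $Q_i^r$ is specifically the leading singular projector of the previous update. The ratio condition of~\cite{estc} implies this form, with $\nu^2=(1-\delta^2)\rho^2$, when $\|g_i\|\le\rho$ almost surely.

As in~\cite{estc}, Assumption~4 refers to the run being analyzed, but it can also hold for structural reasons. For softmax regression with $l$ features and $m$ classes, a sample gradient is the feature vector times a row of norm at most $\sqrt2$. Suppose that each client's features lie within root-mean-square distance $\nu/\sqrt2$ of some $k$-dimensional subspace. Then Assumption~4 holds with $S=k$ on every run.

\paragraph{Main Results}
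The first theorem is deterministic. It therefore applies when the inputs depend on earlier outputs of the compressor.

\begin{theorem}\label{thm:basis}
Run Algorithm~\ref{alg:comp} on any $Z^1,\dots,Z^R$. For any projectors $Q^r$ of rank at most $s$ and any $\kappa\ge1$, put
\[
\mathcal E=\sum_r\|(\Id-Q^r)Z^r\|^2,\qquad W=\sum_r\|Z^r\|^2,\qquad \Gamma=\frac2\lambda\Big(\mathcal E+\frac W\kappa\Big)+2S(Q)\log\kappa .
\]
Then
\[
K\le2\min\Big\{\bar sR,\ \frac{\Gamma}{\log(1+\theta)}\Big\},\qquad \sum_r\|E^r\|^2\le\mathcal E+(1+\theta)\lambda\min\{\bar sR,\ \Gamma\}.
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Let $0<\gamma\le1/(4L)$. Under Assumptions 1--3, for all $s,\lambda,\theta$,
\begin{align}\label{eq:rate}
\frac1R\sum_{r=1}^R\Ex\|\nabla f(x^r)\|^2\le\Xi:=\frac{2\Delta}{\gamma R}+\frac{2L\gamma}{N}\Big(\frac{\sigma^2}{I}+2V\Big)+L^2\eta^2I^2\rho^2+\frac{2(1-a)V}{aN}.
\end{align}
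Suppose also that Assumption~4 holds, and take $s=2k$, $\theta=1$ and $\lambda=V/m$. Put $\upsilon^2=a^2\nu^2+(1-a)^2(\Xi+\bar\sigma^2/I)$. Then every client satisfies
\begin{align}\label{eq:cost}
\Ex\,\mathbb C=O\Big(Rkm+l\min\Big\{\bar kR,\ S\log\Big(1+\frac{\rho^2}{\upsilon^2}\Big)\Big\}+Rlm\min\Big\{1,\frac{\upsilon^2}{V}\Big\}\Big).
\end{align}
The same run also satisfies~\eqref{eq:cost} with $(S,\bar\sigma)$ replaced by $(akR,\sigma)$.
\end{theorem}

Implied constants in the theorems and corollaries are absolute. The choice $\lambda=V/m$ requires no knowledge of $S$. We first specialize to the step sizes of Corollary~1 in~\cite{estc}.

\begin{corollary}\label{cor:fedavg}
Under Assumptions 1--4, take $a=1$, $\gamma=\eta I$, $\eta=\sqrt N/(L\sqrt T)$ and $V=l\nu^2/k$, with $s,\theta,\lambda$ as in Theorem~\ref{thm:main}. Let $I\le T^{1/4}/N^{3/4}$, $NT\ge256$ and $\kappa=1+\rho^2/\nu^2$. Then
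\[
\frac1R\sum_r\Ex\|\nabla f(x^r)\|^2\le\frac{2L\Delta+2\sigma^2+\rho^2+4Il\nu^2/k}{\sqrt{NT}},\qquad
\Ex\,\mathbb C=O\big(Rkm+l\min\{\bar kR,\ S\log\kappa\}\big).
\]
With $\lambda=R\nu^2/(S\log\kappa)$ instead, both bounds remain valid and $\Ex K\le18S\log\kappa$.
\end{corollary}

\begin{corollary}\label{cor:eps}
Under Assumptions 1--4, let $\varepsilon>0$ satisfy $\varepsilon\max\{\varepsilon,\nu\}\le L\Delta$, and let $I\ge2\sigma^2/(N\varepsilon^2)$. Put $D^2=\varepsilon^2+\bar\sigma^2/I$ and $\Lambda=\log(1+\rho^2/\min\{\nu,\varepsilon\}^2)$. Take $s,\theta,\lambda$ as in Theorem~\ref{thm:main}, and
\[
R=\Big\lceil\frac{32L\Delta}{\varepsilon^2}\Big\rceil,\quad \gamma=\frac1{4L},\quad \eta\le\frac{\varepsilon}{2LI\rho},\quad a=\min\Big\{1,\frac D\nu\Big\},\quad V=\frac{aN\varepsilon^2}{8}.
\]
Then $\frac1R\sum_r\Ex\|\nabla f(x^r)\|^2\le\varepsilon^2$ and
\begin{align}\label{eq:epscost}
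\Ex\,\mathbb C=O\Big(Rkm+l\min\{\bar kR,\ S\Lambda\}+Rlm\min\Big\{1,\frac{\nu\min\{\nu,D\}}{N\varepsilon^2}\Big\}\Big).
\end{align}
If $\varepsilon\le\nu$ and $I\ge2\sigma^2/\varepsilon^2$, the last term is $O(Rlm\,\nu/(N\varepsilon))$, and $S$ may be replaced by $\min\{S,\,kR\varepsilon/\nu\}$.
\end{corollary}

For the lower bounds, let $\mathcal Z$ be the class of sequences $Z^1,\dots,Z^R$ with two properties. First, $\|Z^r\|\le\rho$ for all $r$. Second, there are projectors of rank at most $k$ with $S(Q)\le S$ and $\|(\Id-Q^r)Z^r\|\le\nu$ for all $r$.

An \emph{online rule} sees $Z^1,\dots,Z^r$ and then selects a projector $P^r$ of rank at most $l/4$, possibly at random. Its error is $\sum_r\|(\Id-P^r)Z^r\|^2$, and it is charged $S(P)$ vectors. Memory, deletions and changes of basis within a subspace are free.

\begin{theorem}\label{thm:lower}
Let $k\le S$ and $24k\le l$.

(a) Let $C\ge13$ and $\rho/\nu\ge1+\sqrt{8C}$. Among online rules with expected error at most $CR\nu^2$ on every sequence in $\mathcal Z$, the least worst-case expected number of vectors is
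\[
\Theta\Big(\min\Big\{\bar kR,\ \frac{S\log(\rho/\nu)}{\log C}\Big\}\Big).
\]
Algorithm~\ref{alg:comp} attains this order with at most $6k$ columns.

(b) Let $\nu^2\le V\le\rho^2$ and $\mathbb C_0=Rkm+l\min\{\bar kR,S\}+Rlm\,\nu^2/V$. Consider any prefix-free encoding of $\mathcal Z$ whose decoded matrices are each unbiased with variance at most $V$. It uses $\Omega(\mathbb C_0)$ expected bits in the worst case, even with shared randomness and advance knowledge of the sequence. Algorithm~\ref{alg:comp} with rounding uses $O(\mathbb C_0\log^2(2lm\rho/\nu))$ expected bits.
\end{theorem}

All proofs are in the Appendix.

\paragraph{Discussion}
Corollary~\ref{cor:fedavg} replaces the floor in~\eqref{eq:old} by a term that tends to zero for every admissible $I$. The rate is $O(1/\sqrt{NT})$ for fixed $I$, measured at the global models $x^r$. The average message has size $O(k(l+m))$, the order of the budget in~\cite{estc}. When $S\log\kappa\le Rkm/l$, it falls to $O(km)$.

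Theorem~\ref{thm:basis} requires a new replacement rule. Take $k=m=1$, a first update $\mathbf e_1$, and all later updates equal to $4\mathbf e_1+3\mathbf e_2$. GradESTC compares the scores $16$ and $9$ and keeps $\mathbf e_1$ forever. It thus loses $9/25$ of the energy in every later round, although subspaces of turnover $2$ fit the sequence exactly.

Corollary~\ref{cor:eps} improves on the earlier methods of Table~\ref{tab:compare} in two regimes.
\begin{itemize}
\item \emph{Arbitrary turnover.} Let $l,m\ge kN$ and $\varepsilon\le\nu\le\min\{\rho,\sqrt N\varepsilon\}$. Our bound is then $O(Rlm\,\nu/(N\varepsilon))$. It is smaller than the best earlier row by a factor of order $\min\{\nu/\varepsilon,\ \rho/\nu,\ \sqrt N\varepsilon/\nu\}$. For this it suffices that $I\ge2\sigma^2/(N\varepsilon^2)+\bar\sigma^2/\varepsilon^2$. If $\nu^2\le\sigma^2/N$, the numbers of rounds and samples have the same order as for uncompressed minibatch SGD.
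\item \emph{Persistent subspaces.} If $S=k$ and $\nu^2\le N\varepsilon^2k/l$, the total uplink is $O(kmL\Delta/\varepsilon^2+lk\Lambda)$. The dimension $l$ no longer multiplies $\varepsilon^{-2}$, as it does in each earlier bound. This matters most for $l\gg m$.
\end{itemize}

These results have limits. They concern a modified algorithm, whose basis is larger by a constant factor and whose message size is bounded on average. Theorem~\ref{thm:lower} proves optimality of the compressor, and we do not claim that~\eqref{eq:epscost} is optimal among all optimization protocols. In particular, the bounds of~\cite{marina,dasha} remain better for $\varepsilon\ll\nu/\sqrt N$.

\section{Conclusion}

A small basis with multiplicative forgetting can follow any slowly changing gradient subspace. It uploads logarithmically many vectors per new direction, and this number is optimal. Together with sampling of the fitting error, it removes the error floor of GradESTC and turns spatial and temporal correlation into provable uplink savings. Lower bounds for arbitrary optimization protocols, partial participation and an experimental evaluation are left for future work.

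\appendix[Proof of Theorems]

\subsection{Proof of Theorem~\ref{thm:basis}}

Let $X\succ0$, let $F$ be any matrix with as many rows, and let $U$ have orthonormal columns. We use three standard facts:
\begin{gather}
\log\det(X+FF^\top)-\log\det X=\log\det(\Id+F^\top X^{-1}F),\label{eq:F1}\\
\tr F^\top(X+FF^\top)^{-1}F\le\log\det(X+FF^\top)-\log\det X\le\tr F^\top X^{-1}F,\label{eq:F2}\\
U(U^\top XU)^{-1}U^\top\preceq X^{-1}.\label{eq:F3}
\end{gather}
The first is the determinant lemma, and the second is concavity of $\log\det$. The third holds because $X^{1/2}U(U^\top XU)^{-1}U^\top X^{1/2}$ is an orthogonal projector.

Let $Y_r,B_r^+,\mu_r,B_r$ be the values computed in round $r$, with $B_0=0$. Put $H_r=\Id+B_r$ and $H_r^+=\Id+B_r^+$. Define the gain and the loss
\[
\phi_r=\log\det H_r^+-\log\det H_{r-1},\qquad \psi_r=\log\det H_r^+-\log\det H_r .
\]
Line~4 maps each eigenvalue $h_j\ge1$ of $H_r^+$ to $\max\{1,h_j/\mu_r\}$, and $\mu_r\ge1$. Therefore
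\begin{align}\label{eq:shrink}
\mu_r^{-1}H_r^+\preceq H_r\preceq H_r^+,\qquad \psi_r=\sum_j\log\min\{h_j,\mu_r\}\ge2s\log\mu_r .
\end{align}
We first bound the total gain, and then charge both insertions and errors to it.

\begin{lemma}\label{lm:gain}
$\sum_r\phi_r\le\Gamma$.
\end{lemma}
\begin{IEEEproof}
For $H\succeq\Id$ and a projector $Q=OO^\top$, where $O$ has orthonormal columns, define
\begin{align}
\Phi(H,Q)&=\log\det\big(H+(\kappa-1)Q\big)-\rk(Q)\log\kappa\nonumber\\
&=\log\det H+\log\det\big(\Id+(\kappa-1)O^\top H^{-1}O\big)-\rk(Q)\log\kappa.\label{eq:Phi}
\end{align}
The two expressions agree by~\eqref{eq:F1}. We follow $\Phi$ through three steps in each round.

\emph{Changing the projector.} Let the range of $Q'$ be a subspace of codimension $c$ in the range of $Q$. Apply~\eqref{eq:F1} with $X=H+(\kappa-1)Q'\succeq\Id$ and $FF^\top=(\kappa-1)(Q-Q')$. The increase in $\log\det$ lies in $[0,c\log\kappa]$, so
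\[
\Phi(H,Q)\le\Phi(H,Q')\le\Phi(H,Q)+c\log\kappa .
\]
Pass from $\mathcal Q^{r-1}$ to $\mathcal Q^r$ through their intersection. This raises $\Phi$ by at most $c_r\log\kappa$, where $c_r=\dim\mathcal Q^{r-1}-\dim(\mathcal Q^{r-1}\cap\mathcal Q^r)$. Put $\mathcal Q^{R+1}=\{0\}$. The sequence starts and ends at $\{0\}$, so it loses as many dimensions as it gains. Hence $\sum_{r=1}^{R+1}c_r=S(Q)$.

\emph{Adding the data.} We have $(H_{r-1}+(\kappa-1)Q^r)^{-1}\preceq\Id-Q^r+Q^r/\kappa$ and $\lambda Y_rY_r^\top\preceq Z^r(Z^r)^\top$. By~\eqref{eq:F2},
\[
\Phi(H_r^+,Q^r)-\Phi(H_{r-1},Q^r)\le\frac1\lambda\Big(\|(\Id-Q^r)Z^r\|^2+\frac{\|Z^r\|^2}{\kappa}\Big).
\]

\emph{Forgetting.} By~\eqref{eq:shrink}, $H_r^{-1}\preceq\mu_r(H_r^+)^{-1}$. The matrix in the second determinant of~\eqref{eq:Phi} has order at most $s$, and it grows by at most the factor $\mu_r$ in the semidefinite order. Thus
\[
\Phi(H_r,Q^r)-\Phi(H_r^+,Q^r)\le-\psi_r+s\log\mu_r\le-\psi_r/2 .
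\]

Sum these changes, from $\Phi(\Id,0)=0$ to $\Phi(H_R,0)=\log\det H_R$. The result is
\[
\log\det H_R+\tfrac12\sum_r\psi_r\le\Gamma/2 .
\]
Since $\log\det H_R\ge0$, we get $\sum_r\phi_r=\log\det H_R+\sum_r\psi_r\le\Gamma$.
\end{IEEEproof}

Let $d_r$ be the number of vectors appended in line~2 of round $r$. Let $U_r$ be an orthonormal basis of the orthogonal complement of $M$ after round $r$, with $U_0=\Id$. Put $\Pi_r=U_rU_r^\top$. Empty determinants equal $1$.

\begin{lemma}\label{lm:charge}
We have $d_r\le\bar s$ and $\|\Pi_rY_r\|^2\le\min\{\theta\bar s,\ (1+\theta)\phi_r\}$ for every $r$. Moreover, $\log(1+\theta)\sum_rd_r\le\sum_r\phi_r$.
\end{lemma}
\begin{IEEEproof}
Line~2 removes all eigenvalues above $\theta$ from the restriction of $B_r^+$ to the complement of $M$. A reset makes this restriction zero. In both cases,
\begin{align}\label{eq:inv}
U_r^\top B_rU_r\preceq U_r^\top B_r^+U_r\preceq\theta\,\Id .
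\end{align}
Since $\rk Y_r\le\bar s$, Weyl's inequality and~\eqref{eq:inv} for round $r-1$ give $d_r\le\bar s$. Since $Y_rY_r^\top\preceq B_r^+$, inequality~\eqref{eq:inv} also gives $\|\Pi_rY_r\|^2\le\theta\bar s$.

By~\eqref{eq:inv} and~\eqref{eq:F3},
\[
\Pi_r\preceq(1+\theta)U_r(U_r^\top H_r^+U_r)^{-1}U_r^\top\preceq(1+\theta)(H_r^+)^{-1}.
\]
The left inequality in~\eqref{eq:F2} now yields $\|\Pi_rY_r\|^2\le(1+\theta)\phi_r$.

Finally, let $\chi_r=\log\det(U_r^\top H_rU_r)\ge0$, so that $\chi_0=0$. With $U=U_{r-1}$, facts~\eqref{eq:F1} and~\eqref{eq:F3} give
\[
\log\det(U^\top H_r^+U)-\chi_{r-1}=\log\det\big(\Id+Y_r^\top U(U^\top H_{r-1}U)^{-1}U^\top Y_r\big)\le\log\det(\Id+Y_r^\top H_{r-1}^{-1}Y_r)=\phi_r .
\]
Line~2 deletes $d_r$ eigenvalues of $U^\top H_r^+U$, each above $1+\theta$. A reset lowers the log-determinant to zero, and line~4 cannot raise it. Hence $\chi_r\le\chi_{r-1}+\phi_r-d_r\log(1+\theta)$. Summing over $r$ proves the last claim.
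\end{IEEEproof}

We now prove the theorem. A reset uploads fewer than $3s$ vectors, because $\rk B_r^+<3s$. More than $3s$ vectors have been appended since the previous reset or the start. Thus $K\le2\sum_rd_r$, and the two lemmas give the bound on $K$.

The matrices $[Z^r]_s$ and $Z^r-[Z^r]_s$ have orthogonal row spaces. Therefore
\[
\|E^r\|^2=\lambda\|\Pi_rY_r\|^2+\|\Pi_r(Z^r-[Z^r]_s)\|^2\le\lambda\|\Pi_rY_r\|^2+\|(\Id-Q^r)Z^r\|^2,
\]
where we used that $[Z^r]_s$ is a best approximation of rank at most $s$. Summing and applying the two lemmas completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: convergence.} Write $G_i^r=\nabla f_i(x^r)+b_i^r+\zeta_i^r$, where
\[
b_i^r=\frac1I\sum_{j<I}\big(\nabla f_i(x_i^{r,j})-\nabla f_i(x^r)\big),\qquad \zeta_i^r=\frac1I\sum_{j<I}\big(g_i^{r,j}-\nabla f_i(x_i^{r,j})\big).
\]
Denote their averages over clients by $G^r,b^r,\zeta^r$. Assumption~3 gives $\Ex\|x_i^{r,j}-x^r\|^2\le\eta^2j^2\rho^2$. Hence $\Ex\|b_i^r\|^2\le\beta^2:=L^2\eta^2I^2\rho^2/2$. Orthogonality of martingale differences gives $\Ex\|\zeta_i^r\|^2\le\sigma^2/I$ and $\Ex\|\zeta^r\|^2\le\sigma^2/(NI)$.

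Let $e^r=u^r-G^r$ and $e^0=0$. By~\eqref{eq:Z}--\eqref{eq:server}, $e^r=(1-a)e^{r-1}+\xi^r$, where $\xi^r$ is centered given everything before the row sampling of round $r$. Moreover, $\Ex\|\xi^1\|^2\le V/(aN)$, and $\Ex\|\xi^r\|^2\le V/N$ for $r\ge2$. Induction gives $\Ex\|e^r\|^2\le V/(aN)$.

Thus $u^r=\nabla f(x^r)+c^r+w^r$, with $c^r=b^r+(1-a)e^{r-1}$ and $w^r=\zeta^r+\xi^r$. We have $\Ex\langle\nabla f(x^r),w^r\rangle=0$. Using $aR\ge1$, we also have
\[
\Ex\|c^r\|^2\le2\beta^2+\frac{2(1-a)V}{aN},\qquad \frac1R\sum_r\Ex\|w^r\|^2\le\frac1N\Big(\frac{\sigma^2}I+2V\Big)\le\frac{\Xi}{2L\gamma}.
\]
Put $v^r=\nabla f(x^r)+c^r$. Then $2\langle\nabla f(x^r),v^r\rangle=\|\nabla f(x^r)\|^2+\|v^r\|^2-\|c^r\|^2$ and $\|u^r\|^2\le2\|v^r\|^2+2\|w^r\|^2$. Smoothness gives
\[
\Ex f(x^{r+1})\le\Ex f(x^r)-\frac\gamma2\Ex\|\nabla f(x^r)\|^2-\Big(\frac\gamma2-L\gamma^2\Big)\Ex\|v^r\|^2+\frac\gamma2\Ex\|c^r\|^2+L\gamma^2\Ex\|w^r\|^2 .
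\]
Summing and using $L\gamma\le1/4$, we obtain
\[
\frac1R\sum_r\Big(\Ex\|\nabla f(x^r)\|^2+\frac12\Ex\|v^r\|^2\Big)\le\Xi .
\]
This proves~\eqref{eq:rate}. It also bounds the movement of the model:
\begin{align}\label{eq:move}
\frac{L^2}R\sum_r\Ex\|x^{r+1}-x^r\|^2\le L^2\gamma^2\Big(4\Xi+\frac{\Xi}{L\gamma}\Big)\le\frac\Xi2 .
\end{align}

\emph{Step 2: subspaces that fit the compressed sequence.} Fix a client, and from now on drop its index from $G,Z,Q,b,\zeta$. Jensen's inequality gives $\Ex\|(\Id-Q^r)G^r\|^2\le\nu^2$ and $\Ex W\le4R\rho^2$.

The projector $Q^r$ is fixed before round $r$, so the projected noise terms are still martingale differences. Each has second moment at most $\sigma^2$. It is also at most $\nu^2$, because a conditional variance is at most the conditional second moment. Hence $\Ex\|(\Id-Q^r)\zeta^r\|^2\le\bar\sigma^2/I$.

Let $\tilde Q^r$ project onto $\mathcal Q^r+\mathcal Q^{r-1}$, so its rank is at most $2k=s$. The range of $\tilde Q^{r-1}$ contains $\mathcal Q^{r-1}$, which implies $S(\tilde Q)\le S(Q)$. For $r\ge2$,
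\[
G^r-G^{r-1}=\big(\nabla f_i(x^r)-\nabla f_i(x^{r-1})\big)+b^r-b^{r-1}+\zeta^r-\zeta^{r-1}.
\]
Apply Cauchy--Schwarz to these five terms, and use~\eqref{eq:move} and $2\beta^2\le\Xi$. This gives
\begin{align}\label{eq:diff}
\sum_{r\ge2}\Ex\|(\Id-\tilde Q^r)(G^r-G^{r-1})\|^2\le10R\Big(\Xi+\frac{\bar\sigma^2}I\Big),\qquad
\sum_{r\ge2}\Ex\|G^r-G^{r-1}\|^2\le10R\Big(\Xi+\frac{\sigma^2}I\Big).
\end{align}
For $r\ge2$ we have $Z^r=aG^r+(1-a)(G^r-G^{r-1})$. Round~$1$ contributes at most $a\nu^2\le Ra^2\nu^2$ to $\Ex\mathcal E$. So the sequence $\tilde Q$ satisfies $\Ex\mathcal E\le20R\upsilon^2$.

\emph{Step 3: counting.} Apply Theorem~\ref{thm:basis} on each sample path, with $\tilde Q$ and $\kappa=1+\rho^2/\upsilon^2$. Put $\Gamma'=\min\{\bar sR,\Gamma\}$. Since $\Ex W/\kappa\le4R\upsilon^2$ and $\lambda=V/m$,
\[
\Ex\Gamma'\le\frac{48Rm\upsilon^2}{V}+2\min\{\bar kR,\ S\log\kappa\}.
\]
Theorem~\ref{thm:basis} and $p\le\|E\|^2/V$ give
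\[
K\le3\Gamma',\qquad \Ex\sum_r|\mathbb J^r|\le\frac lV\,\Ex\sum_r\|E^r\|^2\le\frac{20Rl\upsilon^2}V+\frac{2l}m\,\Ex\Gamma' .
\]
Substituting in~\eqref{eq:count} proves~\eqref{eq:cost} when $\upsilon^2\le V$. Otherwise~\eqref{eq:cost} follows from $K\le2\bar sR$ and $|\mathbb J^r|\le l$.

\emph{Step 4: low turnover from smoothness.} Split the rounds into consecutive blocks of length $h=\lfloor1/a\rfloor$. In the block starting at $r_0$, use the projector $Q^{r_0}$ throughout. This sequence has turnover at most $k\lceil R/h\rceil\le3akR$. For $r\ge2$ in that block,
\[
\|(\Id-Q^{r_0})Z^r\|\le a\|(\Id-Q^{r_0})G^{r_0}\|+a\sum_{r_0<t\le r}\|G^t-G^{t-1}\|+(1-a)\|G^r-G^{r-1}\| .
\]
The middle sum has at most $h-1$ terms, and each $t$ occurs for at most $h-1$ values of $r$. Also $a(h-1)\le1-a$. Squaring, summing and using~\eqref{eq:diff} gives
\[
\Ex\mathcal E\le4Ra^2\nu^2+60R(1-a)^2(\Xi+\sigma^2/I).
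\]
Repeating Step~3 with this sequence proves the last assertion. \hfill$\blacksquare$

\subsection{Proof of the Corollaries}

In Corollary~\ref{cor:fedavg}, $L\gamma=L\eta I\le(NT)^{-1/4}\le1/4$ and $\upsilon=\nu$. Both bounds follow by substitution in Theorem~\ref{thm:main}. For the second choice of $\lambda$, bound~\eqref{eq:rate} is unchanged. Theorem~\ref{thm:basis}, applied with the projectors of Assumption~4, gives $\Ex\Gamma\le6S\log\kappa$. Hence $\Ex K\le\min\{2\bar sR,\,18S\log\kappa\}$ and $\Ex\sum_r\|E^r\|^2\le13R\nu^2$. The expected number of sampled rows is at most $13Rk$, and~\eqref{eq:count} gives the cost.

In Corollary~\ref{cor:eps}, $a\ge\min\{1,\varepsilon/\nu\}\ge\varepsilon^2/(L\Delta)\ge1/R$, and
\[
\Xi\le\frac{8L\Delta}R+\frac{\sigma^2}{2NI}+L^2\eta^2I^2\rho^2+\frac{2V}{aN}\le\varepsilon^2 .
\]
Either $a=1$ or $a\nu=D$. In both cases $a^2\nu^2\le\upsilon^2\le2a^2\nu^2$, where $a\nu=\min\{\nu,D\}\ge\min\{\nu,\varepsilon\}$. So the logarithm in~\eqref{eq:cost} is at most $\Lambda$, and $\upsilon^2/V\le16\nu\min\{\nu,D\}/(N\varepsilon^2)$. This proves~\eqref{eq:epscost}.

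If $\varepsilon\le\nu$ and $I\ge2\sigma^2/\varepsilon^2$, then $\varepsilon\le a\nu\le D\le2\varepsilon$. Moreover, $\upsilon^2=\Theta(\varepsilon^2)$ even with $\sigma$ in place of $\bar\sigma$. The last assertion of Theorem~\ref{thm:main} gives the remaining claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a), upper bound.} Apply Theorem~\ref{thm:basis} with $s=k$, $\kappa=\rho^2/\nu^2$, $\lambda=R\nu^2/(S\log\kappa)$ and $\theta=(C-7)/6$. Then $\Gamma\le6S\log\kappa$, so the error is at most $(1+6(1+\theta))R\nu^2=CR\nu^2$. The count follows from $S(P)\le K$ and $1+\theta\ge C^{1/4}$.

\emph{Part (a), lower bound.} Put
\[
q=1+\sqrt{8C}\le C,\qquad J=\lfloor\log_q(\rho/\nu)\rfloor\ge1,\qquad n=\min\{R,\ J\lfloor S/\bar k\rfloor\},\qquad t=(q-1)\nu/\sqrt{\bar k}.
\]
We build a random sequence with $n$ phases, each of $h=\lfloor R/n\rfloor\ge R/(2n)$ rounds. Any remaining inputs are zero. Group the phases into at most $\lfloor S/\bar k\rfloor$ episodes of at most $J$ phases. Throughout phase $j$ of an episode, the input is
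\[
X_j=qX_{j-1}+tF_j,\qquad X_0=0 .
\]
The first $\bar k$ columns of $F_j\in\mathbb R^{l\times m}$ form a fresh, uniformly random orthonormal frame. Its other columns are zero.

We check that every such sequence lies in $\mathcal Z$. First, $\|X_j\|\le(q^j-1)\nu\le\rho$. Second, if $J'$ is the last phase of the episode, then
\[
\|X_j-q^{j-J'}X_{J'}\|\le(q-1)\nu\sum_{i\ge1}q^{-i}=\nu .
\]
So the column space of $X_{J'}$ fits the whole episode, and these spaces have total turnover at most $S$.

Fix a phase, and let $K_j$ be the number of vectors charged during it. Let $\mathcal A$ be spanned by the columns of $X_{j-1}$ and by the rule's subspace just before the phase. Then $\mathcal A$ is independent of $F_j$, and $\dim\mathcal A\le l/4+\bar k\le l/2$. Its projector therefore satisfies $\Ex\|P_{\mathcal A}F_j\|^2\le\bar k/2$.

All subspaces selected during the phase lie in one space $\mathcal A'\supseteq\mathcal A$ with $\dim\mathcal A'\le\dim\mathcal A+K_j$. Since $F_j$ has operator norm $1$, the error in each round of the phase is at least
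\[
\|(\Id-P_{\mathcal A'})X_j\|^2=t^2\|(\Id-P_{\mathcal A'})F_j\|^2\ge t^2\big(\bar k-\|P_{\mathcal A}F_j\|^2-K_j\big).
\]
Summing over all phases gives $CR\nu^2\ge ht^2\big(n\bar k/2-\Ex S(P)\big)$. Since $t^2=8C\nu^2/\bar k$ and $h\ge R/(2n)$,
\[
\Ex S(P)\ge\frac{n\bar k}4\ge\frac1{16}\min\Big\{\bar kR,\ \frac{S\log(\rho/\nu)}{\log C}\Big\}.
\]
The worst case over $\mathcal Z$ is at least this average.

\emph{Part (b), lower bound.} Let $X$ be uniform on $\{\pm1\}^n$. Suppose that a message of expected length $b$ bits yields $\hat X$ with $\Ex[\hat X\mid X]=X$ and $\Ex\|\hat X-X\|^2\le vn$. Let $y$ be the conditional mean of $X$ given the message and all randomness available to the decoder. Then
\[
n=\Ex\langle X,\hat X\rangle=\Ex\langle y,\hat X\rangle\le\big(\Ex\|y\|^2\big)^{1/2}\big((1+v)n\big)^{1/2}.
\]
The mutual information between $X$ and the decoder's view is at most $b\log2$. By independence of the coordinates and Pinsker's inequality, it is at least $\frac12\Ex\|y\|^2$. Hence $b\ge n/(2(1+v))$.

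We embed random signs in $\mathcal Z$ in three ways, with all other entries zero.
\begin{itemize}
\item Fill the first $k$ rows of every matrix with $\pm\rho/\sqrt{km}$. One fixed subspace fits exactly. Here $n=Rkm$ and $v=V/\rho^2\le1$.
\item Fill the first $\bar k$ columns of the first $\min\{R,\lfloor S/\bar k\rfloor\}$ matrices with $\pm\rho/\sqrt{l\bar k}$. Their column spaces have turnover at most $S$. Here $n\ge\frac l2\min\{\bar kR,S\}$ and $v\le1$.
\item Fill every matrix with $\pm\nu/\sqrt{lm}$, and take $Q^r=0$. Here $n=Rlm$ and $v=V/\nu^2\ge1$.
\end{itemize}
The largest of the three resulting bounds is $\Omega(\mathbb C_0)$.

\emph{Part (b), upper bound.} The client maintains $M$ and $B$ exactly, with $s=k$, $\theta=1$ and $\lambda=V/m$. It sends versions $\tilde M$ and $\tilde A$ whose entries are rounded to multiples of $\nu/(4l\rho)$ and $\nu/(4\sqrt{lm})$, respectively. Then $\|\tilde M\tilde A-MA\|\le\nu$.

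Next, it rounds the entries of $Z-\tilde M\tilde A$ randomly and without bias to adjacent multiples of $\nu/\sqrt{lm}$. This adds variance at most $\nu^2/4\le V/4$, and the result has norm at most $\|E\|+2\nu$. It samples the rows of that matrix with $V/2$ in place of $V$, rounding $p$ up to a multiple of $1/l$. The decoded matrix is unbiased and has variance at most $V$.

The expected number of sampled rows in a round is at most $1+2l(\|E\|+2\nu)^2/V$. By Theorem~\ref{thm:basis} with $\kappa=\rho^2/\nu^2$ and by~\eqref{eq:count}, the client sends $O(\mathbb C_0\log(2\rho/\nu))$ numbers in expectation. Each takes $O(\log(2lm\rho/\nu))$ bits, which completes the proof. \hfill$\blacksquare$

\end{document}
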